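# The Maximum Number of Random Prescribed Constraints That a Correlation Matrix Can Satisfy

Claude

*Autonomous unpublished manuscript*

## Summary

Prescribed entries $X_{ij}=e_{ij}$ of an $n\times n$ correlation matrix may be inconsistent. We study the largest number $M$ of them that can hold simultaneously. The targets $e_{ij}$ are independent, with symmetric unimodal densities. Each pair is prescribed independently with its own probability, so every fixed pattern is allowed.

We prove that $\mathbb EM$ never exceeds the value $\Phi^*$ of an explicit convex program in $n$ variables. If $\Phi^*/n\to\infty$, and either the densities are uniformly bounded or the inclusion probabilities tend uniformly to zero, then $M/\Phi^*\to1$. A thresholding rule attains this value asymptotically. For example, if all targets are prescribed and uniform on $[-1,1]$, then
$$M=\big((3/2)^{1/3}+o(1)\big)\,n^{5/3}\quad\text{in probability}.$$
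For Gaussian targets of fixed variance, the optimum also has order $n^{5/3}$. Strictly convex penalized problems with weights chosen independently of the targets satisfy only $O(n^{3/2})$ of these constraints in expectation.

The main tool is a comparison theorem. Under symmetric unimodal noise, bounded penalties that increase with the size of the residual can be bounded in expectation by affine functions, as if they were convex.

# Chapter 1. Introduction

Let $\mathcal E_n:=\{X\in\mathcal S^n_+: X_{ii}=1,\ i=1,\dots,n\}$ be the set of correlation matrices. Efficient methods compute the nearest point of $\mathcal E_n$ to a given matrix $G$ [10, 16], also under prescribed constraints [7] such as
$$X_{ij}=e_{ij},\qquad (i,j)\in\mathcal B. \tag{1.1}$$
Since (1.1) may have no solution in $\mathcal E_n$, Chen [4] studied a penalized problem. For equality constraints it reads
$$\min_{X\in\mathcal E_n}\ \tfrac12\|H\circ(X-G)\|_F^2+\rho\sum_{(i,j)\in\mathcal B}|X_{ij}-e_{ij}|. \tag{1.2}$$
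In [4], a solution is judged by the ratio of constraints it satisfies, and the tests include random patterns with uniformly distributed targets. In one test the ratio stalls near $72\%$ as $\rho$ grows. The thesis closes by asking how the constraints that are hard to satisfy can be identified.

The problem behind this question is
$$M:=\max_{X\in\mathcal E_n}|S(X)|,\qquad S(X):=\{(i,j)\in\mathcal B: X_{ij}=e_{ij}\}. \tag{1.3}$$
It is a maximum feasible subsystem problem, a class that is NP-hard already for linear equations [1]. We study (1.3) in the following model.

**The model.** Each pair $i<j$ belongs to $\mathcal B$ with probability $p_{ij}\in[0,1]$. Its target $e_{ij}$ is *symmetric unimodal*, that is, it has an even density which is nonincreasing on $(0,\infty)$. All these choices are independent, and the densities may depend on $i,j$ and $n$. We write $d_i:=\sum_{j\ne i}p_{ij}$ and $m:=\sum_{i<j}p_{ij}$.

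For $\lambda\in(0,\infty)^n$, let $\kappa_{ij}:=\lambda_i\lambda_j/(\lambda_i+\lambda_j)$ and
$$\Phi(\lambda):=\sum_i\lambda_i+\sum_{i<j}p_{ij}\,\mathbb E\,(1-\kappa_{ij}e_{ij}^2)_+,\qquad \Phi^*:=\inf_\lambda\Phi(\lambda). \tag{1.4}$$
We show that $\mathbb EM\le\Phi^*$ for every $n$ (Theorem 3.3.1). Our main result, Theorem 4.4.1, states that $M/\Phi^*\to1$ in mean square provided that $\Phi^*/n\to\infty$ and
$$\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \max_{i<j}\ p_{ij}\,\mathbb P(|e_{ij}|\le t)=0. \tag{1.5}$$
Condition (1.5) holds for every pattern if the densities are uniformly bounded. It holds for all densities if $\max p_{ij}\to0$. The optimum is attained asymptotically by keeping almost all constraints with
$$e_{ij}^2\le 1/\lambda_i+1/\lambda_j,$$
where $\lambda$ minimizes $\Phi$ over $[1,\infty)^n$. The theorem has versions for interval constraints and for bounded nonconvex penalties.

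Three consequences are derived for identically distributed targets and $d_i=d\to\infty$.

i) For a fixed bounded density $f$, we have $M\sim6^{1/3}n\,(f(0)d)^{2/3}$.

ii) Suppose that $\max p_{ij}\to0$ and that the targets are distributed as $\zeta/\sqrt d$, for a fixed $\zeta$ with $\mathbb E\zeta^2>4$. Then the optimal ratio tends to $\mathbb P(|\zeta|\le\tau)$, where $\mathbb E[\zeta^2;|\zeta|\le\tau]=4$. If the density of $\zeta$ decreases strictly on $(0,\tau)$, then *every* nearly optimal matrix releases the same constraints, up to $o(m)$ exceptions.

iii) For centered Gaussian targets of fixed variance, problem (1.2) falls short of the optimum by a factor of order at least $d^{1/6}$. This holds for any $\rho$, $G$ and positive weights $H$ chosen independently of the targets.

The closest earlier results concern convex problems. Montanari and Sen [13] found the large-degree asymptotics of a linear program over $\mathcal E_n$ on a sparse random graph. Banks and Trevisan [2] did so for the vector chromatic number, and Potechin and Xu [15] determined the asymptotic Lovász number of $G(n,1/2)$. The constant $4$ in ii) is the one underlying [2, 13]. Hansen [9] analyzed least squares repair of a randomly perturbed correlation matrix. In (1.3), however, the subsystem is chosen after seeing the targets, from exponentially many candidates. We know of no earlier determination of even the order of $M$.

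The analogous question for the perceptron goes back to Gardner and Derrida [8]. For linear models with Gaussian features, Zhou et al. [18] and Montanari and Zhou [14] bound nonconvex losses through Moreau envelopes and Wasserstein distances. Formula (1.4) has a similar form. Their proofs use Gaussian comparison, which does not apply to the coordinate constraints (1.1). Our Theorem 3.2.1 uses only the randomness of the targets and holds on every compact set.

## 1.1 Outline of the paper

Chapter 2 collects the preliminaries. Chapter 3 proves the comparison theorem and the upper bound. Chapter 4 constructs matrices that attain this bound asymptotically. Chapter 5 proves the three consequences, and Chapter 6 discusses the limits of the results.

# Chapter 2. Preliminaries

This chapter records some facts about functions of one variable.

## 2.1 Symmetric unimodal variables

By Khinchin's theorem [6, Chapter 1], a symmetric unimodal variable has the law of $RU$, where $R>0$ and $U$ are independent and $U$ is uniform on $[-1,1]$. A version of its density is
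$$f(y)=\mathbb E\big[\mathbf 1_{\{R\ge|y|\}}/(2R)\big]. \tag{2.1}$$
We always use this version.

## 2.2 Rewards and the Moreau–Yosida regularization

**Definition 2.2.1.** A *reward* is an even, upper semicontinuous function $\varphi:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$.

The reward $\mathbf 1_{\{0\}}$ counts an equality constraint, and $\mathbf 1_{[-h,h]}$ counts an interval constraint. In general, $1-\varphi$ is a bounded penalty.

For $\kappa>0$, define
$$\varphi^\kappa(y):=\max_{x\in\mathbb R}\{\varphi(y-x)-\kappa x^2\}. \tag{2.2}$$
The *proximal point* $x(y)$ is the largest maximizer when $y\ge0$, and is extended as an odd function. Comparison with $x=0$ gives $\kappa x(y)^2\le1$. For $\varphi=\mathbf 1_{\{0\}}$, we have
$$\varphi^\kappa(y)=(1-\kappa y^2)_+,\qquad x(y)=y\,\mathbf 1_{\{\kappa y^2\le1\}}.$$

**Lemma 2.2.1.** Let $B,g:\mathbb R\to(-\infty,\infty]$, with $B$ convex, and let $y<y'$. Suppose that $z$ and $z'$ minimize $B(y-\cdot)+g$ and $B(y'-\cdot)+g$, respectively, with finite values. If $z>z'$, then $z$ is also a minimizer for $y'$. If $B$ is strictly convex, then $z\le z'$.

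*Proof.* If $z>z'$, convexity gives
$$B(y-z')+B(y'-z)\le B(y-z)+B(y'-z'),$$
with strict inequality when $B$ is strictly convex. Add $g(z)+g(z')$ to both sides. □

**Lemma 2.2.2.** For every reward $\varphi$, the following hold.

i) $\varphi^\kappa(y)$ is even in $y$ and nonincreasing in $|y|$.

ii) If $e$ has a density, then $\kappa\mapsto\mathbb E\varphi^\kappa(e)$ is convex and differentiable, with derivative $-\mathbb E\,x(e)^2$.

*Proof.* i) Evenness is clear. Replacing $(y,x)$ by $(sy,sx)$ with $s\in[0,1]$ does not decrease the objective in (2.2).

ii) As a function of $\kappa$, (2.2) is a maximum of affine functions. Its derivative is $-x(y)^2$ whenever the maximizer is unique. For fixed $\kappa$, Lemma 2.2.1 shows that $y-x$ is nondecreasing in $y$ for every selection of maximizers. Hence the maximizer is unique except at countably many $y$. Dominated convergence completes the proof. □

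## 2.3 Monotone maps of the circle

For $a>0$, let $\mathcal M_a$ be the convex set of nondecreasing maps $Z:\mathbb R\to\mathbb R$ with $Z(y+2a)=Z(y)+2a$. Two maps $Z,Y\in\mathcal M_a$ are called *inverse* if $\{(y,Z(y))\}$ and $\{(Y(z),z)\}$ give the same curve once the jumps are filled in. Every element of $\mathcal M_a$ has an inverse. We write $\langle\cdot\rangle$ for the mean of a $2a$-periodic function over a period.

**Lemma 2.3.1.** Let $Z,Y\in\mathcal M_a$ be inverse.

i) The periodic functions $y-Z(y)$ and $Y(z)-z$ have the same distribution under the uniform measure on a period.

ii) If $h$ is bounded, Borel and $2a$-periodic, then $\langle h\circ Z\rangle=\frac1{2a}\int_{[0,2a)}h\,dY$. In particular, this mean is affine in $Y$.

*Proof.* i) Parametrize the common curve as $(y(s),z(s))$, where $s=y+z$. Both coordinates are Lipschitz, and $u:=y-z$ has period $4a$. For continuous $c$, a change of variables gives
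$$\langle c(y-Z(y))\rangle-\langle c(Y(z)-z)\rangle=\frac1{2a}\int_0^{4a}c(u)\,u'\,ds=0.$$

ii) The Stieltjes measure $dY$ is the image of Lebesgue measure under $Z$, and $Z^{-1}([0,2a))$ is an interval of length $2a$. □

# Chapter 3. A Comparison Method

## 3.1 Introduction

In Chapters 3 and 4, each pair carries a deterministic reward $\varphi_{ij}$. We extend (1.3) and (1.4) by
$$M:=\max_{X\in\mathcal E_n}\sum_{(i,j)\in\mathcal B}\varphi_{ij}(e_{ij}-X_{ij}),\qquad \Phi(\lambda):=\sum_i\lambda_i+\sum_{i<j}p_{ij}\,\mathbb E\varphi_{ij}^{\kappa_{ij}}(e_{ij}).$$
Since $\kappa_{ij}$ is concave in $\lambda$, Lemma 2.2.2 shows that $\Phi$ is convex.

If $\varphi$ were concave, the function $u\mapsto\varphi(e-u)$ would be majorized by its tangent at $x(e)$, namely
$$u\mapsto\varphi^\kappa(e)-\kappa x(e)^2+2\kappa x(e)\,u. \tag{3.1}$$
For a reward, this majorization fails pointwise. We show that it remains valid after maximizing over $u$ and averaging over $e$.

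## 3.2 The comparison theorem

**Lemma 3.2.1.** Let $e$ be symmetric unimodal, let $\varphi$ be a reward, and let $\kappa>0$. Let $B:\mathbb R\to(-\infty,\infty]$ be bounded below, with nonempty bounded domain and conjugate $B^*$. Then
$$\mathbb E\sup_u\{\varphi(e-u)-B(u)\}\le\mathbb E\big[\varphi^\kappa(e)-\kappa x(e)^2+B^*(2\kappa x(e))\big]. \tag{3.2}$$

*Proof.* Step 1. Replacing $B$ by $B^{**}$ does not decrease the left side and leaves the right side unchanged. So we may assume that $B$ is closed and convex. By Section 2.1, we may also assume that $e$ is uniform on $[-a,a]$. Define
$$h(z):=\varphi(\operatorname{dist}(z,2a\mathbb Z))=\max_{k\in\mathbb Z}\varphi(z-2ak).$$
This function is periodic and upper semicontinuous, and $h\ge\varphi$.

Step 2. Let $Z_1(y)$ be the largest maximizer of $h(z)-B(y-z)$. By Lemma 2.2.1, $Z_1\in\mathcal M_a$.

Let $Z_0(y):=y-x(y)$ on $[-a,a)$, and extend it by $Z_0(y+2a)=Z_0(y)+2a$. For $|y|\le a$, Lemma 2.2.2 i) gives
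$$\max_z\{h(z)-\kappa(y-z)^2\}=\max_k\varphi^\kappa(y-2ak)=\varphi^\kappa(y).$$
Since $h\ge\varphi$, the point $Z_0(y)$ attains this maximum. By periodicity it is a maximizer for every $y$. Lemma 2.2.1 then gives $Z_0\in\mathcal M_a$.

Step 3. For $Y\in\mathcal M_a$ with inverse $Z$, put $\mathcal A(Y):=\langle h\circ Z\rangle$. By Lemma 2.3.1, $\mathcal A$ is affine and
$$\mathcal A(Y)-\kappa\langle(Y(z)-z)^2\rangle=\langle h(Z(y))-\kappa(y-Z(y))^2\rangle. \tag{3.3}$$
Let $Y_k$ be an inverse of $Z_k$, and let $J_k(z):=Y_k(z)-z$ for $k=0,1$. By Step 2, $Y_0$ maximizes (3.3) over the convex set $\mathcal M_a$, with value $\mathbb E\varphi^\kappa(e)$. Differentiating along the segment from $Y_0$ to $Y_1$, we obtain
$$\mathcal A(Y_1)\le\mathcal A(Y_0)+2\kappa\langle J_0(J_1-J_0)\rangle.$$
By $h\ge\varphi$ and Lemma 2.3.1 i), the left side of (3.2) is at most
$$\begin{aligned}\mathcal A(Y_1)-\langle B(J_1)\rangle&\le\mathcal A(Y_0)-2\kappa\langle J_0^2\rangle+\langle2\kappa J_0J_1-B(J_1)\rangle\\&\le\mathbb E\varphi^\kappa(e)-\kappa\langle J_0^2\rangle+\langle B^*(2\kappa J_0)\rangle.\end{aligned}$$
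By the same lemma, $J_0$ has the distribution of $x(e)$. This proves (3.2). □

We now replace one coordinate at a time, as in the proof of the contraction principle [11].

**Theorem 3.2.1.** Let $K\subset\mathbb R^N$ be nonempty and compact, and let $e_1,\dots,e_N$ be independent and symmetric unimodal. For rewards $\varphi_k$ and numbers $\kappa_k>0$, let $x_k$ be the proximal point of $e_k$. Then
$$\mathbb E\max_{u\in K}\sum_k\varphi_k(e_k-u_k)\le\sum_k\mathbb E\big[\varphi_k^{\kappa_k}(e_k)-\kappa_kx_k^2\big]+\mathbb E\max_{u\in K}\sum_k2\kappa_kx_ku_k.$$

*Proof.* Replace the summands successively by the affine functions (3.1). At the $k$th step, condition on all variables except $e_k$. Let $-B(v)$ be the maximum of the sum of the other current summands over $\{u\in K:u_k=v\}$, with $B(v)=\infty$ if this set is empty. By Lemma 3.2.1, the replacement does not decrease the expected maximum. □

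## 3.3 The upper bound

It remains to bound a linear functional on $\mathcal E_n$. The next estimate resembles Lehner's formula for free operators [12]. Its proof uses the stability of log-determinant regularization, an idea familiar from online learning [5].

**Lemma 3.3.1.** Let $\xi_{ij}$, $i<j$, be independent, centered and square integrable. For every $\lambda\in(0,\infty)^n$,
$$\mathbb E\max_{X\in\mathcal E_n}\sum_{i<j}\xi_{ij}X_{ij}\le\sum_i\lambda_i+\sum_{i<j}\frac{\mathbb E\xi_{ij}^2}{4\kappa_{ij}}.$$

*Proof.* Let $W$ be the symmetric matrix with entries $\xi_{ij}$ and zero diagonal, and let $g_i:=1/(2\lambda_i)$. Let $Y$ maximize $\operatorname{Tr}(WY)+\log\det Y$ subject to $Y\succ0$ and $Y_{ii}=g_i$. The maximizer is unique, and it is smooth in $W$ by the implicit function theorem. It satisfies $Y^{-1}=D-W$ for a diagonal matrix $D$. Hence
$$\max_{X\in\mathcal E_n}\operatorname{Tr}(WX)\le\operatorname{Tr}D,\qquad g_iD_{ii}=1+\sum_{j\ne i}W_{ij}Y_{ij}. \tag{3.4}$$

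Let $A$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Differentiating in the direction $A$ gives $\dot Y=Y(A-\dot D)Y$. Since $\dot Y$ has zero diagonal, every diagonal $\Lambda$ satisfies
$$2\dot Y_{ij}=\operatorname{Tr}\big((A-\Lambda)Y(A-\dot D)Y\big).$$
Take $\Lambda=\dot D$, and then apply the Cauchy–Schwarz inequality for a general $\Lambda$. This yields
$$0\le2\dot Y_{ij}\le\operatorname{Tr}\big(((A-\Lambda)Y)^2\big).$$
Choose $\Lambda_{ii}=Y_{ij}/g_i$, $\Lambda_{jj}=Y_{ij}/g_j$ and all other entries zero. A $2\times2$ computation gives
$$0\le\dot Y_{ij}\le\frac{(g_ig_j-Y_{ij}^2)^2}{g_ig_j}\le g_ig_j.$$
The value of $Y_{ij}$ at $\xi_{ij}=0$ is independent of $\xi_{ij}$. Subtracting it, we obtain $\mathbb E[\xi_{ij}Y_{ij}]\le g_ig_j\mathbb E\xi_{ij}^2$. By (3.4),
$$\mathbb E\operatorname{Tr}D\le\sum_i g_i^{-1}+\sum_{i<j}(g_i+g_j)\,\mathbb E\xi_{ij}^2.$$
Division by $2$ completes the proof. □

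**Theorem 3.3.1.** In the model of Chapter 1, for every $n$ and all rewards,
$$\operatorname{Var}M\le\mathbb EM\le\Phi^*.$$
The same bounds hold, with the same $\Phi^*$, if arbitrary constants are added to the targets.

*Proof.* Fix $\lambda$. For $(i,j)\in\mathcal B$, let $x_{ij}$ be the proximal point of $e_{ij}$ for $\varphi_{ij}$ and $\kappa_{ij}$. For the other pairs, let $x_{ij}=0$. Apply Theorem 3.2.1 conditionally on $\mathcal B$, and then Lemma 3.3.1 to $\xi_{ij}=2\kappa_{ij}x_{ij}$. The terms $\kappa_{ij}\mathbb Ex_{ij}^2$ cancel, leaving $\mathbb EM\le\Phi(\lambda)$. Shifting the targets translates $K$, which changes the linear maximum by a centered variable.

Let $M_{ij}$ be the optimal value with the pair $(i,j)$ removed. Then $M-M_{ij}$ lies between zero and the reward of this pair at a fixed optimal matrix. Hence $\sum(M-M_{ij})^2\le M$. The Efron–Stein inequality [3] states that $\operatorname{Var}M\le\sum\mathbb E(M-M_{ij})^2$, which gives the variance bound. □

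# Chapter 4. A Completion Method

## 4.1 Introduction

To attain the upper bound, we need a correlation matrix that takes almost all the required values exactly. The following theorem provides one when each value can be split between its two rows, with a unit budget of squares in each row.

**Theorem 4.1.1.** For every $\varepsilon\in(0,1)$ there is $\gamma\in(0,1)$ with the following property. Let $(I_{ij},a_{ij},a_{ji})$, $i<j$, be independent triples, where $I_{ij}=I_{ji}\in\{0,1\}$ and $a_{ij}=a_{ji}=0$ if $I_{ij}=0$. Suppose that each triple has the same law as $(I_{ij},-a_{ij},-a_{ji})$, and that
$$q_{ij}:=\mathbb EI_{ij}\le\gamma\ \text{ for all }i\ne j,\qquad\sum_j\mathbb Ea_{ij}^2\le1\ \text{ for all }i.$$
Then Algorithm 1 below returns $X\in\mathcal E_n$ with
$$\mathbb E\,\#\{i<j:I_{ij}=1,\ X_{ij}\ne a_{ij}+a_{ji}\}\le\varepsilon\sum_{i<j}q_{ij}+n/\gamma.$$

Building Gram vectors from weighted walks is an idea of Srivastava and Trevisan [17], used in [2] for graphs of large girth. Our patterns may be irregular and contain many short cycles. We control the cycles through the random signs, and add a correction that makes the equalities exact.

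## 4.2 The algorithm

A pair is called *active* if $I_{ij}=1$. To *delete* a pair is to set its triple to zero. All paths below are self-avoiding, and paths of length zero are allowed.

**Algorithm 1 (Completion Method).**

**Step 0.** Set $\eta:=\varepsilon/11$, $L:=\lceil1/\eta\rceil$, $\beta:=\eta/(4L)$ and $\Delta_i:=1/\gamma+\sum_jq_{ij}$.

**Step 1.** Delete each pair independently with probability $6\eta$. Delete also every pair with $a_{ij}^2>1/(\eta\Delta_i)$ or $a_{ji}^2>1/(\eta\Delta_j)$. Then, whenever $\Delta_j<\eta^3\Delta_i$, replace $(a_{ij},a_{ji})$ by $(0,a_{ij}+a_{ji})$. Set $b_{ij}:=a_{ij}/(1-2\eta)$ and $P_{ij}:=\mathbb Eb_{ij}^2$.

**Step 2.** Take orthonormal vectors $z_{u,h}$ for $1\le u\le n$ and $0\le h<L$. Set $c_{u,0}:=1$ and $c_{u,h}:=(1-\sum_vP_{uv})^{1/2}$ for $h\ge1$. For a path $\pi$, let $|\pi|$ be its length, $\bar\pi$ its last vertex, and $b(\pi)$ the product of $b_{uv}$ over its steps $u\to v$. For $0\le k,l<L$, define
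$$v_i^k:=\sum_{\pi\text{ from }i,\ |\pi|\le k}b(\pi)\,c_{\bar\pi,k-|\pi|}\,z_{\bar\pi,k-|\pi|},\qquad \Gamma_{ij}^{kl}:=(v_i^k)^Tv_j^l.$$
Set $Y:=\frac{1-2\eta}{L-1}\sum_{k,l}\Gamma^{kl}$. This matrix is positive semidefinite.

**Step 3.** Assign each active pair to an endpoint with the smaller $\Delta$, breaking ties by index, and set $r_{ij}:=a_{ij}+a_{ji}-Y_{ij}$. Call $i$ *bad* if $Y_{ii}>1-\eta/2$, or if the sum of $r_{ij}^2$ over the pairs assigned to $i$ exceeds $\beta^2$. Set the rows and columns of $Y$ at bad vertices to zero.

**Step 4.** Color the other vertices independently and uniformly with $L$ colors. For each ordered pair $(s,s')$ of distinct colors, add to $Y$ the Gram matrix of the following vectors:

- $w_j=\sqrt\beta\,z_{j,0}$ for $j$ of color $s'$;
- $w_i=\beta^{-1/2}\sum_jr_{ij}z_{j,0}$ for $i$ of color $s$, where the sum is over pairs assigned to $i$ with $j$ of color $s'$;
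- the zero vector for all remaining vertices.

Finally, increase the diagonal entries to $1$ and return the result $X$.

Given the numbers $q_{ij}$ and $P_{ij}$, the algorithm uses $n^{O(1/\varepsilon)}$ arithmetic operations and square roots.

## 4.3 Analysis of the algorithm

In this section, $C$ denotes constants depending only on $\eta$, and $I_{ij}$ denotes the indicator after Step 1. That step preserves independence and sign symmetry. It also preserves $a_{ij}+a_{ji}$ on surviving pairs.

**Lemma 4.3.1.** After Step 1,
$$\sum_vP_{uv}\le1,\qquad|b_{uv}|\le CI_{uv}\Delta_u^{-1/2},\qquad b_{uv}=0\ \text{ unless }\ \Delta_v\ge\eta^3\Delta_u. \tag{4.1}$$

*Proof.* The last two statements follow from the construction. After the deletions, each row has expected sum of squares at most $1-6\eta$. The values moved into row $j$ have expected sum of squares at most
$$\sum_{i:\,\Delta_j<\eta^3\Delta_i}\frac{q_{ij}}{\eta\Delta_i}\le\eta^2.$$
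Minkowski's inequality and $\sqrt{1-6\eta}+\eta\le1-2\eta$ give the first statement. □

**Lemma 4.3.2.** For $0\le k,l<L$, the following hold.

i) $\mathbb E(\Gamma_{ii}^{kl}-\mathbf 1_{k=l})^2\le C\gamma$. This remains true if all paths are required to avoid a fixed vertex other than $i$.

ii) For $i\ne j$,
$$\mathbb E\Big[I_{ij}\big(\Gamma_{ij}^{kl}-b_{ij}\mathbf 1_{k=l+1}-b_{ji}\mathbf 1_{l=k+1}\big)^2\Big]\le\frac{C\gamma\,q_{ij}}{\min(\Delta_i,\Delta_j)}.$$

*Proof.* We have
$$\Gamma_{ij}^{kl}=\sum_{(\pi,\sigma)}b(\pi)\,b(\sigma)\,c^2_{\bar\pi,k-|\pi|}, \tag{4.2}$$
where $\pi$ starts at $i$, $\sigma$ starts at $j$, $\bar\pi=\bar\sigma$, and $k-|\pi|=l-|\sigma|\ge0$. Second moments are therefore sums over quadruples of paths.

Step 1: a counting bound. Call $i$ and $j$ the roots, and put $\Delta_*:=\min(\Delta_i,\Delta_j)$. If $i\ne j$, condition on the triple of $\{i,j\}$. The factors from that edge are bounded by $C$, and in this step "edge" refers to the other edges.

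By (4.1), we need only consider paths whose steps satisfy $\Delta_v\ge\eta^3\Delta_u$. All their vertices have $\Delta_u\ge\Delta_*/C$. By sign symmetry, a quadruple has zero expectation unless each of its edges is traversed two or four times. An edge traversed $t$ times, first from $u$ to $v$, contributes a factor of absolute value at most
$$Cq_{uv}\Delta_u^{-t/2}. \tag{4.3}$$
This also covers traversals from $v$ to $u$, because $\Delta_v\ge\eta^3\Delta_u$.

Read the four paths in order. For each nonroot vertex, mark the edge through which it is first entered. The marked edges form a forest, directed away from the roots, with one component for each root. Up to relabeling of the nonroot vertices, there are at most $C$ shapes of quadruples.

For a fixed shape, bound the factor (4.3) of each unmarked edge by $C\gamma/\Delta_*$. Then sum over the labels from the leaves inward, using $\sum_vq_{uv}/\Delta_u\le1$. We conclude that:

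(a) the quadruples with an unmarked edge contribute at most $C\gamma/\Delta_*$ in absolute value;

(b) those with an edge traversed four times contribute at most $C/\Delta_*\le C\gamma$.

Step 2: proof of i). A term of (4.2) with $i=j$ has nonzero expectation only if $\pi$ and $\sigma$ have the same edges. Then $\pi=\sigma$ and $k=l$.

Consider the Markov chain with transition probabilities $P_{uv}$, killed at $u$ with probability $1-\sum_vP_{uv}$. Start it at $i$ and run it for at most $k$ steps. Then $\mathbb E\Gamma_{ii}^{kk}$ is the probability that it visits no vertex twice, and avoids the excluded vertex if there is one. Since $P_{uv}\le C\gamma$, we get $|\mathbb E\Gamma_{ii}^{kl}-\mathbf 1_{k=l}|\le C\gamma$.

Now consider a contributing quadruple $(\pi,\sigma,\pi',\sigma')$ not covered by (a) or (b). Its union is a tree, so $\pi=\sigma$ and $\pi'=\sigma'$. Moreover, $\pi$ and $\pi'$ share no edge, so the expectation factorizes. These terms are nonnegative and sum to at most $(\mathbb E\Gamma_{ii}^{kl})^2$. Thus $\operatorname{Var}\Gamma_{ii}^{kl}\le C\gamma$, which proves i).

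Step 3: proof of ii). Split (4.2) into three classes.

In the first class, $\pi$ begins with $i\to j$ and $\sigma$ avoids $i$. This class is empty if $k=0$. Otherwise its sum is $b_{ij}\widetilde\Gamma_{jj}^{k-1,l}$, where $\widetilde\Gamma$ uses only paths avoiding $i$. Since $\widetilde\Gamma$ is independent of $b_{ij}$, part i) gives
$$\mathbb E\big(b_{ij}\widetilde\Gamma_{jj}^{k-1,l}-b_{ij}\mathbf 1_{k=l+1}\big)^2\le C\gamma q_{ij}/\Delta_i.$$
The second class is obtained by interchanging the two paths and the two roots. It satisfies the corresponding bound.

For every remaining term, $\pi\cup\sigma$ connects $i$ to $j$ without using the edge $\{i,j\}$. To see this, note that a path can use this edge only as its first step. If neither path uses it, or both do, the connection runs through their common endpoint. If only $\pi$ uses it, then $\sigma$ visits $i$, since the term is not in the first class. The case where only $\sigma$ uses it is symmetric.

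The marked forest does not connect the two roots. Hence every quadruple formed from two remaining terms has an unmarked edge. By (a), the conditional second moment of the third class is at most $C\gamma/\Delta_*$. Multiplying by $I_{ij}$ and averaging proves ii). □

*Proof of Theorem 4.1.1.* Each Gram matrix in Step 4 has diagonal entries at most $\beta$, and each vertex occurs in at most $2(L-1)$ of them. So the diagonal is at most $1$ before the final increase, and $X\in\mathcal E_n$. If a surviving active pair has two differently colored endpoints, Step 4 adds exactly $r_{ij}$ to its entry. For such a pair, $X_{ij}=a_{ij}+a_{ji}$.

We count the other initially active pairs. Let $N:=\sum_{i<j}q_{ij}$. By Markov's inequality, Step 1 deletes at most $6\eta N+\eta\sum_i\Delta_i$ of them in expectation. Equal colors account for at most $\eta N$.

Next we treat bad vertices. Lemma 4.3.2 i) shows that $Y_{ii}$ has mean square distance at most $C\gamma$ from $(1-2\eta)L/(L-1)\le1-\eta$. By part ii), the sum of $r_{ij}^2$ over the pairs assigned to $i$ has expectation at most $C\gamma\sum_jq_{ij}/\Delta_i\le C\gamma$. Hence $\mathbb P(i\text{ is bad})\le C\gamma$.

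The number of active pairs at $i$ has second moment at most $\Delta_i^2$. By the Cauchy–Schwarz inequality, at most $C\sqrt\gamma\sum_i\Delta_i$ active pairs meet a bad vertex in expectation. Choose $\gamma$ so that $C\sqrt\gamma\le\eta$. The total expected loss is then at most
$$7\eta N+2\eta(2N+n/\gamma)\le\varepsilon N+n/\gamma.\qquad\square$$

## 4.4 The main theorem

Define
$$Q_n(t):=\max_{i<j}\ p_{ij}\,\mathbb P\big(\varphi_{ij}(e_{ij}-x)>0\text{ for some }|x|\le t\big).$$
We use the condition
$$\lim_{t\downarrow0}\limsup_{n\to\infty}Q_n(t)=0. \tag{4.4}$$
For equality constraints this is (1.5). It holds for all rewards if $\max p_{ij}\to0$.

Let $\lambda$ minimize $\Phi$ over $[1,\infty)^n$, and define $x_{ij}$ as in the proof of Theorem 3.3.1. Let
$$T:=\{(i,j)\in\mathcal B:\varphi_{ij}(e_{ij}-x_{ij})>0\}.$$
For equality constraints, $T=\{(i,j)\in\mathcal B:e_{ij}^2\le1/\lambda_i+1/\lambda_j\}$.

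**Theorem 4.4.1.** Consider a sequence of instances of the model that satisfies (4.4).

i) If the rewards take values in $\{0,1\}$ and $\Phi^*/n\to\infty$, then $M/\Phi^*\to1$ in mean square.

ii) Under the assumptions of i), $\big|\mathbb E|T|-\Phi^*\big|\le n$. For every $\varepsilon\in(0,1)$, Algorithm 1 yields a correlation matrix that violates, in expectation, at most $(\varepsilon+o(1))\Phi^*$ of the constraints in $T$.

iii) For arbitrary rewards, if $m/n\to\infty$, then $(M-\Phi^*)/m\to0$ in mean square.

*Proof.* Raising the coordinates of a positive vector to at least $1$ increases the first sum in $\Phi$ by at most $n$ and does not increase the second. Hence $\Phi^*\le\Phi(\lambda)\le\Phi^*+n$.

Set $x_{ji}:=x_{ij}$ and $a_{ij}:=\lambda_jx_{ij}/(\lambda_i+\lambda_j)$. Then
$$a_{ij}+a_{ji}=x_{ij},\qquad\lambda_ia_{ij}^2+\lambda_ja_{ji}^2=\kappa_{ij}x_{ij}^2.$$
By Lemma 2.2.2, $\partial\Phi/\partial\lambda_i=1-\sum_j\mathbb Ea_{ij}^2$. Therefore $\sum_j\mathbb Ea_{ij}^2\le1$, with equality if $\lambda_i>1$. The expected reward at the proximal points is
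$$V:=\mathbb E\sum_{(i,j)\in\mathcal B}\varphi_{ij}(e_{ij}-x_{ij})=\Phi(\lambda)-\sum_i\lambda_i\Big(1-\sum_j\mathbb Ea_{ij}^2\Big).$$
It follows that $|V-\Phi^*|\le n$.

Given $\varepsilon$, take $\gamma$ from Theorem 4.1.1. Choose $t>0$ so that $Q_n(t)\le\gamma$ for large $n$. Since $\sum_{i<j}\mathbb Ex_{ij}^2\le2n$, at most $2n/t^2$ pairs have $|x_{ij}|>t$ in expectation.

Let $I_{ij}$ indicate that $(i,j)\in T$ and $|x_{ij}|\le t$. This indicator is even in $e_{ij}$, while $x_{ij}$ is odd. Thus Theorem 4.1.1 applies to the triples $(I_{ij},I_{ij}a_{ij},I_{ij}a_{ji})$. It gives $X\in\mathcal E_n$ with
$$\mathbb E\,\#\{(i,j)\in T:X_{ij}\ne x_{ij}\}\le\varepsilon\,\mathbb E|T|+(2/t^2+1/\gamma)\,n.$$
Rewards lie in $[0,1]$, so
$$\mathbb EM\ge\Phi^*-\varepsilon\,\mathbb E|T|-(1+2/t^2+1/\gamma)\,n.$$
For rewards in $\{0,1\}$ we have $\mathbb E|T|=V$, and in general $\mathbb E|T|\le m$. Since $\varepsilon$ is arbitrary, these estimates and Theorem 3.3.1 prove all three statements. □

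For equality constraints with a fixed common bounded density, the assumptions of i) hold on every pattern with $\min_id_i\to\infty$. Indeed, $\kappa_{ij}\le\lambda_i$ gives
$$\Phi(\lambda)\ge\sum_i\Big[\lambda_i+\frac{d_i}2\,\mathbb E(1-\lambda_ie^2)_+\Big],$$
and the infimum of each bracket over $\lambda_i$ tends to infinity with $d_i$.

# Chapter 5. Consequences

We now return to equality constraints.

## 5.1 Regular patterns

Suppose that $d_i=d$ for all $i$ and that the targets are copies of one variable $e$. The function $\kappa\mapsto\mathbb E(1-\kappa e^2)_+$ is convex and nonincreasing, and $\kappa_{ij}\le(\lambda_i+\lambda_j)/4$. By Jensen's inequality, it suffices to consider constant vectors $\lambda_i=2\kappa$. Differentiating in $\kappa$, we obtain
$$\frac{\Phi^*}m=\inf_{\kappa>0}\Big\{\frac{4\kappa}d+\mathbb E(1-\kappa e^2)_+\Big\}=\mathbb P(|e|\le\delta). \tag{5.1}$$
Here $\delta=\infty$ if $d\,\mathbb Ee^2\le4$. Otherwise $\delta$ solves $d\,\mathbb E[e^2;|e|\le\delta]=4$, and the minimum is attained at $\kappa=\delta^{-2}$.

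**Theorem 5.1.1.** Let $d_i=d\to\infty$, and let the targets be identically distributed and symmetric unimodal. The following limits hold in probability.

i) If their density $f$ is fixed and bounded, then
$$\frac{M}{n\,(f(0)d)^{2/3}}\to6^{1/3}.$$

ii) If $\max p_{ij}\to0$ and $e_{ij}=\zeta_{ij}/\sqrt d$, where the $\zeta_{ij}$ are copies of a fixed variable $\zeta$, then $M/m\to\mathbb P(|\zeta|\le\tau)$. Here $\mathbb E[\zeta^2;|\zeta|\le\tau]=4$ if $\mathbb E\zeta^2>4$, and $\tau=\infty$ otherwise.

*Proof.* In i), $\delta\to0$ and $\frac23f(0)d\,\delta^3\to4$. Hence $\Phi^*\sim nd\,f(0)\,\delta\sim6^{1/3}n(f(0)d)^{2/3}$. In ii), $\delta=\tau/\sqrt d$. In both cases (1.5) holds and $\Phi^*/n\to\infty$, so Theorem 4.4.1 applies. □

**Example 5.1.1.** For targets uniform on $[-a,a]$, formula (5.1) becomes
$$\Phi^*/m=\min\big\{1,\ (12/(a^2d))^{1/3}\big\}.$$
With $a=1$ and $d=n-1$, we get $M\sim(3/2)^{1/3}n^{5/3}$.

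**Example 5.1.2.** In case i), add to the targets the entries of a correlation matrix $\bar X\succeq uI$, with fixed $u>0$. The upper bound is unchanged by Theorem 3.3.1. For a lower bound, use the correlation matrices $\bar X-uI+uX$ with $X\in\mathcal E_n$, and apply i) to $e_{ij}/u$. Thus $M$ lies asymptotically between $u^{2/3}$ and $1$ times $6^{1/3}n(f(0)d)^{2/3}$.

## 5.2 Identification of the hard constraints

**Theorem 5.2.1.** In the setting of Theorem 5.1.1 ii), suppose that $\mathbb E\zeta^2>4$ and that the density $f$ of $\zeta$ decreases strictly on $(0,\tau)$. Let $T:=\{(i,j)\in\mathcal B:|\zeta_{ij}|\le\tau\}$. If $X\in\mathcal E_n$ is any measurable function of the data with $\mathbb E|S(X)|\ge\mathbb EM-o(m)$, then
$$\mathbb E\,|S(X)\,\triangle\,T|=o(m).$$

*Proof.* Write $S:=S(X)$ and $\zeta_{ij}=R_{ij}U_{ij}$ as in Section 2.1. Let $w_{ij}:=\min\{1,R_{ij}^2/\tau^2\}$. Since $|\zeta_{ij}|\le R_{ij}$,
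$$(w_{ij}-\zeta_{ij}^2/\tau^2)_+=(1-\zeta_{ij}^2/\tau^2)_+-(1-w_{ij}).$$
Conditionally on the $R_{ij}$, apply Theorem 3.3.1 with the rewards $w_{ij}\mathbf 1_{\{0\}}$, and evaluate the bound at $\lambda_i=2d/\tau^2$. After averaging, we obtain
$$\mathbb E\sum_Sw_{ij}\le\Phi^*-\mathbb E\sum_{\mathcal B}(1-w_{ij}).$$
Equivalently,
$$\mathbb E\sum_{\mathcal B\setminus S}(1-w_{ij})\le\Phi^*-\mathbb E|S|=o(m).$$
The set $S$ depends only on the data. We may therefore replace $1-w_{ij}$ by $\omega(\zeta_{ij}):=\mathbb E[1-w_{ij}\mid\zeta_{ij}]$.

By (2.1), for almost every $|y|<\tau$ we have $\mathbb P(R<\tau\mid\zeta=y)=1-f(\tau)/f(y)>0$, and hence $\omega(y)>0$. For every $s>0$,
$$\mathbb E|T\setminus S|\le o(m)/s+m\,\mathbb P(|\zeta|\le\tau,\ \omega(\zeta)\le s).$$
Letting $n\to\infty$ and then $s\downarrow0$ gives $\mathbb E|T\setminus S|=o(m)$. Finally, $\mathbb E|S|\le\Phi^*=\mathbb E|T|$, so $\mathbb E|S\setminus T|\le\mathbb E|T\setminus S|$. □

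## 5.3 Convex penalties

**Theorem 5.3.1.** Let $e_{ij}\sim N(0,\sigma^2)$. Let $F$ be continuous and strictly convex on $\mathcal E_n$, and let $\ell_{ij}:\mathbb R\to\mathbb R$ be convex. Suppose that none of these functions depends on the targets. Then the minimizer $\hat X$ of $F(X)+\sum_{\mathcal B}\ell_{ij}(X_{ij}-e_{ij})$ over $\mathcal E_n$ satisfies
$$\mathbb E|S(\hat X)|\le\frac1\sigma\sum_i\sqrt{d_i}.$$

*Proof.* Fix $\mathcal B$, a pair $(i,j)\in\mathcal B$, and all other targets. As a function $\chi(y)$ of $y=e_{ij}$, the entry $\hat X_{ij}$ is the unique minimizer of $B(x)+\ell_{ij}(x-y)$ for a convex function $B$.

Apply Lemma 2.2.1 twice, interchanging the roles of the two convex functions. It shows that both $\chi(y)$ and $y-\chi(y)$ are nondecreasing. Hence $\chi$ is Lipschitz, $\chi'\ge0$, and $\chi'=1$ almost everywhere on $\{y:\chi(y)=y\}$. Gaussian integration by parts gives
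$$\mathbb P(\chi(e_{ij})=e_{ij})\le\mathbb E\chi'(e_{ij})=\sigma^{-2}\,\mathbb E[e_{ij}\chi(e_{ij})].$$
Thus $\mathbb E|S(\hat X)|\le\sigma^{-2}\,\mathbb E\sum_{\mathcal B}e_{ij}\hat X_{ij}$. Lemma 3.3.1, optimized over $\lambda$, bounds the last expectation by $\sigma\sum_i\sqrt{d_i}$. □

This theorem covers (1.2) with positive weights and any $\rho$. For fixed $\sigma$ and $d_i=d\to\infty$, the penalized solution satisfies at most $n\sqrt d/\sigma$ constraints in expectation. By Theorem 5.1.1, the optimum is asymptotic to $(3/\pi)^{1/3}n(d/\sigma)^{2/3}$. The quotient is $(3/\pi)^{1/3}(\sigma^2d)^{1/6}$.

# Chapter 6. Conclusions

For independent symmetric unimodal targets, the convex program (1.4) bounds the expected maximum number of satisfiable constraints. Under (1.5) and $\Phi^*/n\to\infty$, it determines this number asymptotically, and its solution tells us which constraints to release. In the setting of Theorem 5.2.1, this choice is essentially the only optimal one. This answers the closing question of [4] for these random instances.

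Symmetry of the targets alone is not enough. If all targets are $\pm a$ with random signs and fixed $0<a<1$, then $\Phi^*\le2n/a^2$. Yet the correlation matrix with all off-diagonal entries equal to $a$ satisfies about half of the constraints.

Some cases remain open. For dense patterns with targets of size $n^{-1/2}$, condition (1.5) fails and we prove only the upper bound. The $72\%$ experiment of [4] is closer to that regime, and we do not claim to predict it. We have also not determined the optimum for one-sided constraints, or the exact constant in Example 5.1.2.

# Bibliography

[1] E. Amaldi and V. Kann, *The complexity and approximability of finding maximum feasible subsystems of linear relations*, Theoretical Computer Science, 147 (1995) 181–210.

[2] J. Banks and L. Trevisan, *Vector colorings of random, Ramanujan, and large-girth irregular graphs*, arXiv:1907.02539, 2019.

[3] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

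[4] X.Q. Chen, *A Penalty Method for Correlation Matrix Problems with Prescribed Constraints*, M.Sc. thesis, National University of Singapore, 2011.

[5] P. Christiano, *Online local learning via semidefinite programming*, Proceedings of STOC, 2014.

[6] S. Dharmadhikari and K. Joag-Dev, *Unimodality, Convexity, and Applications*, Academic Press, 1988.

[7] Y. Gao and D.F. Sun, *Calibrating least squares semidefinite programming with equality and inequality constraints*, SIAM Journal on Matrix Analysis and Applications, 31 (2009) 1432–1457.

[8] E. Gardner and B. Derrida, *Optimal storage properties of neural network models*, Journal of Physics A, 21 (1988) 271–284.

[9] P.R. Hansen, *Correlation matrices in high dimensions: volume, spectrum, and extremes*, arXiv:2608.04162, 2026.

[10] N.J. Higham, *Computing the nearest correlation matrix – a problem from finance*, IMA Journal of Numerical Analysis, 22 (2002) 329–343.

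[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[12] F. Lehner, *Computing norms of free operators with matrix coefficients*, American Journal of Mathematics, 121 (1999) 453–486.

[13] A. Montanari and S. Sen, *Semidefinite programs on sparse random graphs and their application to community detection*, Proceedings of STOC, 2016.

[14] A. Montanari and K. Zhou, *Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks*, arXiv:2206.06526, 2022.

[15] A. Potechin and J. Xu, *Sharp Lovász-theta bounds on random graphs*, arXiv:2609.30064, 2026.

[16] H.D. Qi and D.F. Sun, *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM Journal on Matrix Analysis and Applications, 28 (2006) 360–385.

[17] N. Srivastava and L. Trevisan, *An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification*, Proceedings of SODA, 2018.

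[18] L. Zhou, F. Koehler, P. Sur, D.J. Sutherland and N. Srebro, *A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models*, arXiv:2210.12082, 2022.
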